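# The price of retrieving many patterns at once: exact capacity of sparse multitasking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Immune networks must run many memorized programmes simultaneously, and we determine what this costs in storage. Consider $N$ threshold units with arbitrary pairwise couplings and no self-couplings, and $P$ independent random binary patterns of mean size $c$. We ask that one update reproduce the union of $L$ randomly chosen patterns, with vanishing mean relative error. For $c$ at least of order $\ln N$ and $Lc\le N^{1-a}$, with $a>0$ fixed, we find the exact critical surface, optimized over all couplings and thresholds. For every $L\ge2$ it implies $PL\le(1+o(1))N^2/[2c\ln(N/Lc)]$, which is sharp when $c\gg\ln N$. For $L\to\infty$ the best pattern size is logarithmic, and the optimum is approached with about $0.13\,N/L$ excitatory links per unit plus uniform inhibition. For $L=1$, logarithmic patterns allow about $0.837$ bits per coupling, above the classical sparse-coding value $0.721$.

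---

Associative networks with blank pattern entries can recall several memories at once [2]. Agliari, Annibale, Barra, Coolen and Tantari [1,3] proposed this as the mechanism by which T-clones coordinate many B-clones. Their replica solution of a finitely connected Hebbian model led to a general thesis: dense networks are suited to serial recall, and sparse ones to parallel recall. The theory has since been extended to other degree distributions and other units [4,5]. Co-active memories have also been studied in working memory [6], as OR-mixtures of sparse patterns [7], and rigorously as finite mixtures of dense patterns [8].

All these works prescribe the couplings, so they cannot tell a limit of one learning rule from a limit of the task. For serial recall this distinction was addressed by Gardner [9]. When the coding level tends to zero after $N\to\infty$, her calculation gives at best $1/(2\ln2)\approx0.721$ bits per coupling. Hebbian and Bayesian rules reach this value [10,14], and the binary Willshaw rule reaches $\ln 2$ [11]. Rigorous bounds for particular sparse rules can be found in [12]. To our knowledge the optimal capacity for parallel recall has not been determined. In this paper we compute it and prove that no choice of couplings does better.

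Let us take $N$ coordinator clones, each secreting ($\sigma_i=1$) or quiescent ($\sigma_i=0$). There are $P$ strategies $\xi^\mu\in\{0,1\}^N$, whose entries are independent and equal to $1$ with probability $f=c/N$. A *demand* $S$ consists of $L$ independent uniform draws from $\{1,\dots,P\}$. The correct response is the union $\xi^S=\bigvee_{\mu\in S}\xi^\mu$.

This differs from [1] in two ways. Patterns carry only eliciting entries, and recall must be selective: clones outside the demanded patterns have to stay quiescent.

A *network* is a map
$$F_i(\sigma)=\mathbf 1\Big\{\sum_{j\ne i}J_{ij}\sigma_j>\theta_i\Big\}.$$
The real numbers $J_{ij},\theta_i$ may depend in any way on the patterns and on extra randomness, but not on $S$. This includes asymmetric couplings and thermal noise. We measure the error by
$$\mathcal E=\frac1{Lc}\,\mathbb E\,\#\{i:F_i(\xi^S)\neq\xi^S_i\}.$$
The parameters $P,L,c$ depend on $N$. We say that *parallel retrieval is possible* if some sequence of networks has $\mathcal E\to0$.

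The natural control parameters are
$$q=Lf,\qquad \ell=\ln\frac1q,\qquad \rho=Pf^2,\qquad \lambda=L\rho .$$
To leading order, $q$ is the fraction of active clones. The number $\rho$ is the mean of the Hebbian count $n_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$. With $\alpha=P/N$, the number $\lambda=\alpha c^2L/N$ is the percolation parameter $\alpha c^2$ of [1], multiplied by $L/N$.

Put $g(v)=(1+v)\ln(1+v)-v$ for $v\ge-1$. For a Poisson variable $n$ of mean $\rho$, define
$$C_L(\rho)=\lambda\,\mathbb E\,g\Big(\frac{n-\rho}{\lambda}\Big),\qquad I=\frac c\rho\,C_L(\rho).\tag{1}$$

**Theorem.** *Suppose that $q\to0$ and $\liminf c/\ell>0$.*

*(a) If $\liminf I/\ell>1$, parallel retrieval is possible. If moreover $L=1$ and $c=O(\ln N)$, the network can be chosen so that the expected fraction of patterns that are exact fixed points tends to one.*

*(b) If $\limsup I/\ell<1$, and $q\le N^{-a}$ for some fixed $a>0$, then every sequence of networks has $\liminf\mathcal E>0$.*

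The critical surface is therefore $I=\ell$, or equivalently
$$\iota=C_L(\rho),\qquad\text{where }\iota=\frac{Pc\,\ell}{N^2}.\tag{2}$$
When $\ln L=o(\ell)$, the number $\iota$ is asymptotically the entropy of the patterns per coupling, in nats.

The surface is reached by a local rule. With $m_i=\sum_\mu\xi_i^\mu$, a constant $\kappa<1$ close to one and a small $\delta>0$, it reads
$$J_{ij}=\ln(1+\kappa v_{ij}),\qquad v_{ij}=\frac1L\Big(\frac{n_{ij}}{fm_i}-1\Big),\qquad\theta_i=(1+\delta)\ell,\tag{3}$$
with $J_{ij}=0$ if $m_i=0$. For $L=1$ this is a regularized form of the Bayesian rule of Lansner and Ekeberg [13].

The reason why nothing does better is geometric. When clone $i$ should respond, its input $j$ is active with probability about $q(1+v_{ij})$. A half-space that contains most of these inputs also contains their centroid. Patterns foreign to $i$ can imitate that centroid at an entropic cost $I$. False activations then occur at rate about $e^{-I}$, against a legitimate rate $q=e^{-\ell}$.

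The link between half-spaces and relative entropy goes back to [15]. Here we must also handle weights of very different sizes, which may have been tuned to the foreign patterns themselves.

Optimizing (2) over the pattern size gives the following laws. Write $\chi(\lambda)=(1+\lambda)\ln(1+1/\lambda)-1$.

**Corollary.** *Consider parameters with $c\ge1$ and $q\le N^{-a}$.*

1. *If $L\ge2$, fixed or growing, parallel retrieval requires $\limsup L\iota\le\frac12$. If $c/\ln N\to\infty$, it is possible whenever $\limsup L\iota<\frac12$.*
2. *Let $L\to\infty$ with $L\le N^{1-2a}$. Over all choices of $c$, the supremum of the achievable limits of $PL\ln^2(N/L)/N^2$ is $\max_\lambda\lambda\chi(\lambda)^2$.*
3. *Let $L=1$. Over all choices of $c$, the supremum of the achievable limits of $\iota$ is $\max_\rho C_1(\rho)$, which exceeds $\frac12$.*

By the first statement, when $c\gg\ln N$ storage and parallelism trade against each other through their product. Recalling a fixed number $L$ of patterns at once divides Gardner's capacity by exactly $L$.

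The third statement shows that serial recall is exceptional, since
$$C_1(1)=e^{-1}\sum_{j\ge1}\frac{\ln(j+1)}{j!}>0.573 .$$
Numerically the maximum is $0.580$ nats, or $0.837$ bits, at $\rho\approx1.34$ and $c\approx2.3\ln N$. There is no conflict with [9], whose order of limits excludes logarithmic patterns.

The second statement has a topological meaning. Numerically its maximum is $0.271$, at $\lambda\approx0.132$ and $c\approx0.70\ln(N/L)$. There $\rho\to0$, so (3) consists of a weak uniform inhibition and excitatory links between clones that share a pattern. Each clone has about
$$N\rho\approx0.13\,N/L$$
excitatory partners. The connectivity of this optimal network is inversely proportional to the number of simultaneous tasks, which is a quantitative form of the thesis of [1]. We do not claim that every optimal network has this form.

Part (a) allows $q\to0$ arbitrarily slowly, so it also reaches finite connectivity. Take $L=\lfloor\gamma N\rfloor$, $c=0.70\ln(1/\gamma)$ and $\alpha=0.27/(\gamma\ln^2\gamma)$. Then the error can be made to vanish as $N\to\infty$ followed by $\gamma\to0$. The matching converse is proved only for $Lc\le N^{1-a}$. Our criterion concerns the mean error of one update, and does not measure basins of attraction. Networks with nonlinear hidden units, as in [16], lie outside the theorem.

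In conclusion, the conflict between storing many patterns and recalling many at once belongs to pairwise threshold networks as such, whatever the learning rule. In the regime of the theorem it is measured exactly by (2). The appendices contain the proofs. There $C$ denotes a constant independent of $N$, $|\cdot|$ is the Euclidean norm, and $m=Pf=\lambda/q$.

## Appendix A. The capacity function

**Lemma 1.**

(i) *$I\asymp c\ln(1+1/\lambda)$, with absolute constants.*

(ii) *If $\lambda\to\infty$, then $I\sim c/(2\lambda)$. If $\lambda$ is bounded and $\rho\to0$, then $I\sim c\chi(\lambda)$.*

(iii) *Let $f\to0$ and $m'\sim m\to\infty$. If $n$ is binomial$(m',f)$ and $v=(n/(fm')-1)/L$, then $Nq\,\mathbb Eg(v)\sim I$.*

(iv) *If $L\ge2$, then $C_L(\rho)<1/(2L)$ for every $\rho>0$.*

*Proof.* We have $Nq=Lc$, and $I/c=L\,\mathbb Eg(v)$ for the Poisson variable $v=(n-\rho)/\lambda$. For both the Poisson and the binomial law,
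$$\mathbb Ev^2\sim\frac1{L\lambda},\qquad \mathbb Ev^4\le C\,\frac{1+\rho}{\lambda^2}\,\mathbb Ev^2 .\tag{4}$$
By passing to subsequences, it suffices for (i)–(iii) to treat three cases.

- *$\lambda\to\infty$.* Use $g(v)=v^2/2+O(|v|^3)$, (4) and $\rho\le\lambda$. This gives $L\,\mathbb Eg\sim1/(2\lambda)$.
- *$\lambda$ bounded and $\rho\to0$.* The term $n=1$ contributes $(1+o(1))\lambda g(1/\lambda)=(1+o(1))\chi(\lambda)$. The terms $n\ge2$ are smaller by a factor $O(\rho)$, since $g(nx)\le n^2g(x)$ for $x\ge0$. The term $n=0$ is at most $1/L=o(\chi(\lambda))$.
- *$\lambda$ bounded and $\rho\to\rho_0>0$.* We may take $L$ constant. Poisson convergence and (4) give the same positive limit for both laws.

In each case the result is of order $\ln(1+1/\lambda)$.

For (iv), put $Y=n+\lambda-\rho$, $\varphi(t)=t-1+e^{-t}$ and $s(t)=t-\varphi(t)/L$. Then $\mathbb Ee^{-tY}=e^{-\lambda s(t)}$, and $s$ increases from $0$ to $\infty$. Integrating $1/y=\int_0^\infty e^{-ty}dt$ twice in $y$ and using Fubini's theorem,
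$$C_L=\mathbb E\,Y\ln\frac Y\lambda=\int_0^\infty\frac{e^{-\lambda s(t)}-e^{-\lambda t}}{t^2}\,dt=\int_0^\infty\lambda e^{-\lambda u}\Big(\frac1u-\frac1{s^{-1}(u)}\Big)du .$$
It suffices to show $1/s(t)-1/t<1/(2L)$. For $L\ge2$ this follows from $2t^2-(4+t)\varphi(t)>0$. That function vanishes at $0$ together with its derivative, and its second derivative is $2-(2+t)e^{-t}>0$. ∎

We also need two elementary bounds. First, $v^2/(2K+2)\le g(v)\le v^2$ on $[-1,K]$. Second, for each $\epsilon>0$,
$$g(v')\le(1+\epsilon)g(v)+C_\epsilon(v'-v)^2\qquad(v,v'\ge-1).\tag{5}$$
For $v\ge-\frac12$, this follows from $g(v')\le g(v)+g'(v)(v'-v)+2(v'-v)^2$ and $g'(v)^2\le Cg(v)$. For $v<-\frac12$, $g(v)$ is bounded below. One then uses uniform continuity when $|v'-v|$ is small, and $g(v')\le v'^2$ otherwise.

## Appendix B. Retrieval below the critical surface

We prove part (a). The estimates will hold for each fixed set $S$ of at most $L$ indices, so we are free to store extra independent patterns that are never demanded.

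Choose $\delta>0$ with $I\ge(1+3\delta)\ell$ for large $N$. As a function of real $P$, $I$ is continuous and tends to $0$ at infinity. Increase $P$ until $I=(1+3\delta)\ell$. By Lemma 1(i) and $\liminf c/\ell>0$, the parameter $\lambda$ is now bounded below. Hence $c/\lambda=O(\ell)$ and $m\to\infty$. Rounding $P$ up is harmless by Lemma 1(iii).

Use (3) with $\kappa(1+3\delta)=1+2\delta$. Fix $i$ and condition on $(\xi_i^\mu)_\mu$. Write $X=\xi^S$ and $h=\sum_{j\ne i}J_{ij}X_j$. The summands of $h$ are independent and identically distributed, and $\mathbb Ee^{J_{ij}}=1$.

*False activations.* If $X_i=0$, then $X_j$ is independent of $J_{ij}$. Hence $\mathbb Ee^h=1$ and $\mathbb P(h>\theta_i)\le q^{1+\delta}$. These errors contribute at most $q^\delta$ to $\mathcal E$.

*Missed activations.* We have $\mathbb P(X_i=1)\le q$. Given $X_i=1$, with probability tending to one exactly one $\mu\in S$ has $\xi_i^\mu=1$, and $|m_i-m|\le m^{2/3}$. Assume both, and drop the indices $ij$.

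Let $q'\le(L-1)f$ be the probability that another pattern of $S$ covers $j$. Since $\mathbb P(\xi_j^\mu=1\mid n)=n/m_i=f+qv$,
$$\mathbb E[X_j\mid v]=q''+(1-q')qv,\qquad q''=q'+(1-q')f\le q .$$
We have $\mathbb EJ\le0$ and $0\le vJ\le Cv^2$. By concavity, $J\ge\kappa\ln(1+v)$. Therefore Lemma 1(iii) and (4) give
$$\mathbb Eh\ge(N-1)q\big(\kappa\,\mathbb Eg(v)-Cq\,\mathbb Ev^2\big)\ge(1+2\delta-o(1))\ell .$$

Next, $(1+|v|)(J^2+J^4)\le Cv^2$. So the second and fourth moments of the summands add up to $O(c/\lambda)=O(\ell)$. The fourth central moment of $h$ is then $O(\ell^2)$, and
$$\mathbb P(h\le\theta_i)=O(\ell^{-2}).\tag{6}$$
This proves $\mathcal E\to0$.

*Exact fixed points.* Let $L=1$ and $c\asymp\ln N$, so that $\rho\asymp1$. Whenever a pattern $\nu$ falsely activates $i$, replace $J_{ij}$ by a sufficiently negative number for every $j$ in that pattern. This removes all false activations and creates none.

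A pair $(i,\mu)$ with $\xi_i^\mu=1$ is affected only if $\mu$ shares some $j$ with such a $\nu$. Suppose $|m_i-m|\le m^{2/3}$, which fails with probability smaller than any power of $N$. The exponential Markov inequality bounds the probability of being affected by
$$PNf^2e^{-\theta_i}\,\mathbb E[e^{J_{ij}}\mid\xi_j^\mu=1]\le N\rho f^{1+\delta}\Big(1+\frac1{fm_i}\Big)=O(cf^\delta).$$
Sum this and (6) over the clones of pattern $\mu$. The pattern fails to be a fixed point with probability $O(c\ell^{-2}+c^2f^\delta)+o(1)=o(1)$. The same bounds show that $\mathcal E$ still tends to zero. ∎

## Appendix C. Cross-talk above the critical surface

We prove a slightly more general statement.

**Proposition.** *Suppose $c\ge1$, $q\le N^{-a}$, $\lambda\ge\ell^{-3}$ and $I\le(1-3\delta)\ell$, with $a,\delta>0$ fixed. Then every sequence of networks has $\liminf\mathcal E>0$.*

This contains part (b), because there $\lambda$ is bounded below by Lemma 1(i).

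### C.1. Reduction to one clone

Put $K=(\ln N)^5$. We write $\mathrm{negl}$ for any quantity bounded by a fixed negative power of $N$, and w.h.p. for "with probability tending to one". Note that $a\ln N\le\ell\le\ln N$. Lemma 1(i) gives $c/\lambda\le C\ell^4$, so
$$N/P=c/m\le Cq\ell^4=\mathrm{negl}.\tag{7}$$

Fix a clone $i$. Call a pattern *own* if it contains $i$, and *foreign* otherwise. Condition on this classification; w.h.p. $m_i\sim m$. From now on vectors are indexed by $j\ne i$, and products and quotients of vectors are taken coordinatewise.

Let $\hat{\mathbb E}$ be the average over the $P_0=P-m_i$ foreign patterns. Put $\hat f=\hat{\mathbb E}\xi$ and $\zeta=\xi-f\mathbf 1$. Given the patterns, define two laws for the input $X$:

- Under $\mathsf P_0$, $X$ is the union of $L$ independent uniform foreign patterns. Call its mean $\hat q$.
- Under $\mathsf P_1$, one of these $L$ patterns is replaced by a uniform own pattern.

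If $i$ fires on the half-space $A$, its error probability is at least $(1-o(1))[\mathsf P_0(A)+q\,\mathsf P_1(A^c)]$. If $\mathcal E\to0$ along a subsequence, some clone has mean error $o(q)$. By Markov's inequality it therefore suffices to prove the following.

**Claim.** *For any deterministic $\epsilon_N\to0$, w.h.p. every half-space $A$ with $\mathsf P_1(A)\ge1-\epsilon_N$ has $\mathsf P_0(A)\ge q^{1-\delta}$.*

Chernoff's and Markov's inequalities give, w.h.p. and for all $j$,
$$\hat f_j=f(1+\mathrm{negl}),\qquad n_{ij}\le C(\rho+\ln N),\qquad|\hat f-f\mathbf 1|^2\le Kc/P.\tag{8}$$
Consequently
$$\hat q_j=q(1+\mathrm{negl}),\qquad \mathsf P_1(X_j=1)\le n_{ij}/m_i+2q\le Cq\ln^4N.\tag{9}$$

Suppose $X$ is a union of at most $L$ independent binary vectors, each with covariance at most $\beta\,\mathrm{Id}$. Given all but one of them, $u\cdot X$ is affine in the remaining one, with a coefficient vector of norm at most $|u|$. The Efron–Stein inequality yields
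$$\operatorname{Var}(u\cdot X)\le L\beta|u|^2.\tag{10}$$

We also use Seginer's theorem [17]. For a matrix $Z$ with i.i.d. centred entries, $\mathbb E\|Z\|^2$ is at most a universal constant times the expected largest squared norm of a row or column. If $Z$ has $r$ independent rows distributed as $\zeta$, this gives
$$\mathbb E\|Z\|^2\le C\big(c+rf+\ln(r+N)\big).\tag{11}$$

### C.2. The weights cannot adapt to the foreign patterns

**Lemma 2.** *Let $\phi$ be locally Lipschitz with $|\phi'(y)|\le2|y|$, and let $R>0$. Both may depend on $N$. Then w.h.p.*
$$\sup_{|u|\le R}\big|\hat{\mathbb E}\phi(u\cdot\zeta)-\mathbb E\phi(u\cdot\zeta)\big|\le\mathrm{negl}\cdot fR^2 .$$

*Proof.* We follow the chaining method of [18]. Let $Z$ have the foreign vectors $\zeta^\nu$ as rows. Put $D=\max_\nu|\zeta^\nu|$ and $\|u\|_*=\max_\nu|u\cdot\zeta^\nu|$. We may assume $\phi(0)=0$.

After symmetrization, and given $Z$, the process is subgaussian for the metric $4R\|Z\|\,\|u-u'\|_*/P_0$. The logarithm of the $\epsilon$-covering number of the ball $|u|\le R$ in $\|\cdot\|_*$ is at most
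$$\min\big\{CR^2D^2\epsilon^{-2}\ln P,\ N\ln(3RD/\epsilon)\big\},$$
by the dual Sudakov inequality and the volume bound [19]. Dudley's entropy integral is thus at most $CRD(\ln P)^{3/2}$.

By (11), $\mathbb E\|Z\|^2\le Cm$, and also $\mathbb ED^2\le Cc\ln P$. The expected supremum is therefore at most $CfR^2\sqrt{N/P}\,\ln^2P$. Now apply (7) and Markov's inequality. ∎

Take $\phi(y)=y^2$ and use (8). The empirical covariance of the foreign patterns then satisfies, w.h.p.,
$$\|\hat\Sigma-f\,\mathrm{Id}\|\le\mathrm{negl}\cdot f.\tag{12}$$

### C.3. Foreign patterns can imitate a prescribed profile

Define $\Lambda(v)=q\sum_jg(v_j)$.

**Lemma 3.** *W.h.p., for every $v\in[-1,K]^{N-1}$ with $\Lambda(v)\le(1-2\delta)\ell$ there is a law $Q$ of $X$ such that:*

1. *$|\mathbb E_QX-\hat q(1+v)|\le\mathrm{negl}\cdot\sqrt q$;*
2. *$\operatorname{Var}_Q(u\cdot X)\le4Kq|u|^2$ for all $u$;*
3. *every half-space with $Q(A)\ge K^{-6}$ has $\mathsf P_0(A)\ge q^{1-\delta}$.*

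*Proof.* The lower bound on $g$ gives $q|v|^2\le K^2$. Put $t=(\ln N)^{-1/2}$ and
$$\psi(x)=x^{1+t}-1-(1+t)(x-1),\qquad x\ge0 .$$
Then $|\psi'(x)|\le2|x-1|$. Comparing second derivatives gives $\psi(1+y)\le(1+o(1))\,t\,g(y)$ uniformly on $[-1,K]$.

Suppose $Q$ has a density $W$ with respect to a law $\mathsf P$, and
$$\ln\mathbb E_{\mathsf P}W^{1+t}\le(1+o(1))\,q\sum_j\psi(1+v_j)+\mathrm{negl}.\tag{13}$$
If $Q(A)\ge K^{-6}$, Hölder's inequality gives
$$\ln\mathsf P(A)\ge\tfrac{1+t}t\ln Q(A)-\tfrac1t\ln\mathbb E_{\mathsf P}W^{1+t}\ge-(1-2\delta+o(1))\ell .\tag{14}$$

*Case $L\le q^{-\delta/2}$.* Let $\mathsf P$ be the law of a union of $L$ fresh patterns. It is a product measure with marginals $q_0=1-(1-f)^L$. Let $Q$ be the product measure with marginals $q_0(1+v_j)$.

Property 2 is immediate. Property 1 follows from (7) and
$$|\hat q-q_0\mathbf 1|^2\le L^2|\hat f-f\mathbf 1|^2\le qKLN/P.$$
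A coordinatewise computation bounds the left side of (13) by $q\sum_j\psi(1+v_j)+2q^2|v|^2$. So (14) holds for $\mathsf P$.

To pass to $\mathsf P_0$ we use Vapnik's relative deviation inequality [20]. For $r\ge N$ independent samples from $\mathsf P$, it implies that w.h.p. every half-space with $\mathsf P(A)\ge CN\ln r/r$ contains at least $r\mathsf P(A)/2$ samples.

Any fixed ordering of the foreign patterns gives $r=\lfloor P_0/L\rfloor$ such samples, by grouping consecutive patterns. By (7), $N\ln r/r=o(q^{1-\delta})$. By Markov's inequality, w.h.p. the conclusion holds for at least half of all orderings. Averaging over orderings, a union of $L$ distinct foreign patterns lies in $A$ with probability at least $\mathsf P(A)/4$. Since $L^2=o(P_0)$, we obtain $\mathsf P_0(A)\ge\mathsf P(A)/8\ge q^{1-\delta}$.

*Case $L>q^{-\delta/2}$.* Put $y=v\cdot\zeta$ and $\sigma^2=f|v|^2$, so that $\sigma^2\le K^2/L=\mathrm{negl}$. Let $\bar y$ be the point of $[-1,K]$ nearest to $y$. Set
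$$\tau=1+\bar y,\qquad r(y)=y-\bar y,\qquad z=\hat{\mathbb E}\tau .$$
Under $Q$ we draw $L$ foreign patterns independently, each with probability proportional to $\tau$.

We first show that the clipping has little effect. Writing $y_j=y-v_j\zeta_j$,
$$\mathbb Er^2\le\mathbb E\,yr(y)=f(1-f)\sum_jv_j\,\mathbb E\big[r(y_j+(1-f)v_j)-r(y_j-fv_j)\big].$$
The function $r$ is $1$-Lipschitz and vanishes on $[-1,K]$, so the bracket has modulus at most $\min(|v_j|,2|y_j|)$. If $|v_j|\le\frac12$, the bracket vanishes unless $|y_j|>\frac12$. In either case its mean modulus is at most $4\sigma|v_j|$. Hence $\mathbb Er^2\le4\sigma^3$.

Apply Lemma 2 with $\phi=r^2$ and $R=K/\sqrt q$, and use (8). Uniformly in $v$,
$$\hat{\mathbb E}r^2\le\mathrm{negl}/L,\qquad z=1+v\cdot(\hat f-f\mathbf 1)-\hat{\mathbb E}r=1+\mathrm{negl}.$$

Let $\tilde f$ be the mean of one tilted pattern. Then $\tilde f-\hat f=z^{-1}\big(\hat\Sigma v-\widehat{\operatorname{Cov}}(r,\xi)\big)$. By (12) and Cauchy–Schwarz,
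$$|L(\tilde f-\hat f)-qv|\le\mathrm{negl}\cdot\sqrt q.$$
Since $\tau/z\le2K$, we also have $\mathbb E_QX_j-\hat q_j=L(\tilde f_j-\hat f_j)(1+O(Kq))$. With (9), this proves property 1. Property 2 follows from $\tau/z\le2K$, (12) and (10).

It remains to prove (13) for $\mathsf P=\mathsf P_0$, taking the density on $L$-tuples of patterns. Bernoulli's inequality gives
$$\ln\mathbb E_{\mathsf P_0}W^{1+t}=L\ln\hat{\mathbb E}(\tau/z)^{1+t}\le Lz^{-1-t}\,\hat{\mathbb E}\psi(\tau).$$
By Lemma 2 with $\phi(y)=\psi(1+\bar y)$, we may replace $\hat{\mathbb E}\psi(\tau)$ by $\mathbb E\psi(\tau)$ at a cost $\mathrm{negl}/L$.

Compare $\tau$ with $\Pi=\prod_j(1+v_j\zeta_j)\ge0$. Orthogonality gives $\mathbb E(\Pi-1-y)^2\le\sigma^4$, so $\mathbb E(\Pi-\tau)^2\le10\sigma^3$. The bound on $\psi'$ then gives
$$|\mathbb E\psi(\Pi)-\mathbb E\psi(\tau)|\le C\sigma^{5/2}=\mathrm{negl}/L.$$
Finally, $\mathbb E\psi(1+v_j\zeta_j)\le f\psi(1+v_j)+f^2v_j^2$, and therefore
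$$\mathbb E\psi(\Pi)=\prod_j\big(1+\mathbb E\psi(1+v_j\zeta_j)\big)-1\le f\sum_j\psi(1+v_j)+f\sigma^2+C\sigma^4 .$$
This proves (13), and (14) gives property 3. ∎

### C.4. The cost of the accepted centroid

**Lemma 4.** *Let $\epsilon_N\to0$. W.h.p., for every set $A$ with $\mathsf P_1(A)\ge1-\epsilon_N$, the vectors $p=\mathbb E_{\mathsf P_1}[X\mid A]$ and $v=p/\hat q-1$ satisfy $\Lambda(v)\le I+o(\ell)$.*

*Proof.* Let $v^0_j=v_{ij}$, as in (3). By Lemma 1(iii) and (4), $\Lambda(v^0)$ has mean $(1+o(1))I$ and negligible variance. So $\Lambda(v^0)\le I+o(\ell)$ w.h.p. Since $v^0_j\le K$ by (8), also $q|v^0|^2\le K^2$.

Write $X=\xi^\mu\vee X'$, where $\mu$ is the own pattern, and let $\hat q'$ be the mean of $X'$. Then
$$X-\hat q=(1-\hat q')(\xi^\mu-\hat f)+(1-\xi^\mu)(X'-\hat q').$$
By (10) and (12), the last term is centred with covariance at most $2q\,\mathrm{Id}$. Its mean given $A$ thus has norm at most $2\sqrt q$.

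Let $\pi$ be the law of $\mu$ given $A$, and let $Z$ have the own vectors $\zeta^\mu$ as rows. By (8) and (9),
$$v_j=(1+\mathrm{negl})\,q^{-1}(Z^{\mathsf T}\pi)_j+e_j,\qquad q|e|^2\le C.\tag{15}$$
For the uniform law $\bar\pi$ we have $q^{-1}Z^{\mathsf T}\bar\pi=v^0$. Since $\pi\le\bar\pi/(1-\epsilon_N)$, also $|\pi-\bar\pi|^2\le C\epsilon_N/m$. By passing to subsequences, there are two cases.

*If $\lambda$ is bounded below*, then $c\le C\lambda\ell$, and (11) gives $\mathbb E\|Z\|^2\le C\lambda\ell$. Hence w.h.p., uniformly in $A$,
$$q|v-v^0|^2\le C+C\epsilon_N\|Z\|^2/\lambda=o(\ell).$$
Now apply (5).

*If $\lambda\to0$*, then $c=o(\ell)$ by Lemma 1(i). Where $n_{ij}=0$, (15) reads $v_j=-(1+o(1))/L+e_j$. These coordinates contribute $O(c)$ to $\Lambda(v)$. Where $n_{ij}\ge1$, we have $v_j^0\sim n_{ij}/\lambda\to\infty$, and (9) gives $v_j\le(1+o(1))v_j^0$. So $g(v_j)\le(1+o(1))g(v_j^0)$ there. ∎

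### C.5. Proof of the Claim

Let $A=\{x:w\cdot x>\theta\}$ satisfy $\mathsf P_1(A)\ge1-\epsilon_N$. Put $b=\lceil1/(qK)\rceil$.

*Clipping the positive weights.* Let $M^+$ be the positive part of the $b$-th largest $w_j$, and set $w^1=\min(w,M^+)$. Fewer than $b$ weights change. By (9), the set $A^1=\{x:w^1\cdot x>\theta\}$ has $\mathsf P_1(A^1)\ge1-\epsilon_N-C/\ln N$.

Let $p,v$ be the vectors of Lemma 4 for $A^1$. Then
$$w^1\cdot p>\theta,\qquad\Lambda(v)\le I+o(\ell),\qquad\max_jv_j\le C\ln^4N .$$

*Clipping the negative weights.* Let $B_0=\{j:w_j<0,\ p_j<q/K\}$. Since $g(v_j)\ge\frac12$ on $B_0$, we have $q\,\#B_0\le2\ell$.

Obtain $w^2$ from $w^1$ by setting the weights on $B_0$ to zero. Let $M^-$ be the positive part of the $b$-th largest $-w^2_j$. Define
$$u=\max(w^2,-M^-),\qquad B=\{j:u_j>w^1_j\},\qquad s=\sqrt q\,|u| .$$
Then $u\cdot p>\theta$, $B_0\subset B$ and $\#(B\setminus B_0)<b$. Also, $w\cdot x\ge u\cdot x$ for every binary $x$ that vanishes on $B$. If $u\neq0$, at least $b$ of its entries have maximal modulus, so $|u_j|\le s\sqrt K$ for all $j$.

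*Creating a margin.* Put
$$p'_j=0\quad(j\in B),\qquad p_j'=p_j+\frac{qu_j}{sK^2}\quad(j\notin B),$$
omitting the last term if $u=0$. Whenever $u_j<0$ we have $p_j\ge q/K\ge q|u_j|/(sK^2)$. Moreover $u\le0$ on $B$. It follows that $p'\ge0$ and that, if $u\neq0$, $u_j(p_j'-p_j)\ge qu_j^2/(sK^2)$ for every $j$. Thus
$$u\cdot p'>\theta+s/K^2.\tag{16}$$

Let $v'=p'/\hat q-1$, which lies in $[-1,K]^{N-1}$. The set $B\setminus B_0$ contributes at most $1/K$ to $\Lambda(v')$. On the remaining coordinates,
$$q\sum(v_j'-v_j)^2\le2K^{-4}+8\ell K^{-2}.$$
By (5), $\Lambda(v')\le I+o(\ell)\le(1-2\delta)\ell$.

*Conclusion.* Let $Q$ be the law given by Lemma 3 for $v'$. Since $p'=0$ on $B$, property 1 gives
$$Q(X\text{ does not vanish on }B)\le\mathrm{negl}\cdot\sqrt{q\,\#B}=\mathrm{negl}.$$
If $u=0$, then $\theta<0$, so $Q(A)\to1$.

Otherwise, (16) and properties 1 and 2 show that $u\cdot X$ has $Q$-mean at least $\theta+s/(2K^2)$ and variance at most $4Ks^2$. Cantelli's inequality gives $Q(u\cdot X>\theta)\ge1/(16K^5+1)$.

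In both cases $Q(A)\ge K^{-6}$, and property 3 yields $\mathsf P_0(A)\ge q^{1-\delta}$. This proves the Claim and the Proposition. ∎

## Appendix D. Optimizing the pattern size

We prove the Corollary. Note that
$$L\iota=\frac{\lambda\ell}c,\qquad \frac{PL\ell^2}{N^2}=\frac{\lambda\ell^2}{c^2},\qquad\frac I\ell=\frac{C_L(\rho)}\iota.\tag{17}$$

For the upper bounds, assume retrieval is possible and pass to a subsequence on which $c/\ell$ converges in $[0,\infty]$.

Suppose first that $c/\ell\to0$. If $\lambda\ge(c/\ell)^3$ infinitely often, then along those $N$ we have $I=o(\ell)$ by Lemma 1(i), contradicting the Proposition. So the first two quantities in (17) tend to zero.

Otherwise part (b) gives $\iota\le(1+o(1))C_L(\rho)$. Together with Lemma 1(iv), this proves the upper bounds in statements 1 and 3.

In statement 2 we have $\ln(N/L)\asymp\ell$. By statement 1 and (17), a nonzero limit requires $c\asymp\ell$ and $\lambda\asymp1$. Then $\ell\sim\ln(N/L)$ and $\rho\to0$. Lemma 1(ii) and part (b) give $\ell/c\le\chi(\lambda)+o(1)$, which is the required bound.

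For the lower bounds we apply part (a).

- In statement 1, $I/\ell\to\infty$ if $\lambda$ stays bounded, and $I/\ell\sim1/(2L\iota)$ if $\lambda\to\infty$.
- In statement 2, let $\lambda$ tend to a maximizer $\lambda_*$ and take $c=(1+\epsilon)\ln(N/L)/\chi(\lambda_*)$.
- In statement 3, let $\rho$ tend to a maximizer $\rho_*$ and take $c=(1+\epsilon)\rho_*\ln N/C_1(\rho_*)$.

In the last two cases we then let $\epsilon\downarrow0$. Both maximizers exist. Indeed, $\lambda\chi(\lambda)^2$ vanishes at $0$ and $\infty$, while $C_1$ tends to $0$ and $\frac12$ there, and $C_1(1)>\frac12$. ∎

## References

1. E. Agliari, A. Annibale, A. Barra, A.C.C. Coolen, D. Tantari, *Retrieving infinite numbers of patterns in a spin-glass model of immune networks*, arXiv:1305.2076.
2. E. Agliari, A. Barra, A. Galluzzi, F. Guerra, F. Moauro, *Multitasking associative networks*, Phys. Rev. Lett. **109**, 268101 (2012).
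3. E. Agliari et al., *Immune networks: multi-tasking capabilities at medium load*, arXiv:1302.7259; *Immune networks: multi-tasking capabilities near saturation*, arXiv:1305.5936.
4. P. Sollich, D. Tantari, A. Annibale, A. Barra, *Extensive parallel processing on scale-free networks*, Phys. Rev. Lett. **113**, 238106 (2014).
5. L. Albanese, A. Alessandrelli, A. Barra, E.N.M. Cirillo, arXiv:2601.07777.
6. D.J. Amit, A. Bernacchia, V. Yakovlev, *Multiple-object working memory: a model for behavioral performance*, Cereb. Cortex **13**, 435 (2003).
7. T. Kimoto, M. Okada, *Mixed state on a sparsely encoded associative memory model*, Biol. Cybern. **85**, 319 (2001).
8. V. Gayrard, *Mixed memories in Hopfield networks*, arXiv:2504.04879.
9. E. Gardner, *The space of interactions in neural network models*, J. Phys. A **21**, 257 (1988).
10. M.V. Tsodyks, M.V. Feigel'man, *The enhanced storage capacity in neural networks with low activity level*, Europhys. Lett. **6**, 101 (1988).
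11. D.J. Willshaw, O.P. Buneman, H.C. Longuet-Higgins, *Non-holographic associative memory*, Nature **222**, 960 (1969).
12. V. Gripon, J. Heusel, M. Löwe, F. Vermet, *A comparative study of sparse associative memories*, J. Stat. Phys. **164**, 105 (2016); M. Löwe, F. Vermet, *On associative neural networks for sparse patterns with huge capacities*, arXiv:2603.26217.
13. A. Lansner, Ö. Ekeberg, *A one-layer feedback artificial neural network with a Bayesian learning rule*, Int. J. Neural Syst. **1**, 77 (1989).
14. A. Knoblauch, *Neural associative memory with optimal Bayesian learning*, Neural Comput. **23**, 1393 (2011).
15. M.E. Dyer, Z. Füredi, C. McDiarmid, *Volumes spanned by random points in the hypercube*, Random Struct. Algorithms **3**, 91 (1992).
16. J. Tubiana, R. Monasson, *Emergence of compositional representations in restricted Boltzmann machines*, Phys. Rev. Lett. **118**, 138301 (2017).
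17. Y. Seginer, *The expected norm of random matrices*, Combin. Probab. Comput. **9**, 149 (2000).
18. M. Rudelson, R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. **61**, 1025 (2008).
19. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer (1991).
20. M. Anthony, J. Shawe-Taylor, *A result of Vapnik with applications*, Discrete Appl. Math. **47**, 207 (1993).
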